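# Almost Every Deterministic Finite State Player Is Identified, Among Machines of Its Minimal Size, by a Fixed-Size Probe Fingerprint

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fingerprint of a game player records the length-weighted frequencies of move pairs in play against a parametrized $k$-state probabilistic probe. We ask whether a probe of fixed size can identify players of unbounded size. Fix a simultaneous iterated game with at least two moves per player, and a length distribution of full support. For a uniformly random $n$-state deterministic finite state transducer (DFT), we prove that with probability tending to 1 its minimal machine is the only transducer of that size or smaller, deterministic or probabilistic, with its 169-state fingerprint. The constant depends on neither $n$ nor the game. Some probe memory is necessary: with probability tending to 1, exponentially many inequivalent DFTs of that size share its 1-state fingerprint. Probabilistic players behave differently. For two-move games with a geometric length distribution, and for every $n$, the 1-state fingerprint determines the strategy of almost every $n$-state probabilistic transducer among all those with at most $n$ states.**

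## I. Introduction

Evolutionary studies of iterated games produce agents in great numbers, often encoded as finite state machines whose tables say little about how they play. Fingerprinting, developed by Ashlock and Kim [1], replaces an agent by a function: the result of playing it against a parametrized opponent, called the probe. Tsang [2] generalized the probe to an arbitrary $k$-state probabilistic finite state transducer (PFT), and the result to a length-weighted distribution of move pairs.

Classifying agents by their fingerprints presumes that different strategies usually have different fingerprints. This is not evident, because the probe is fixed while the player may be arbitrarily large. Against a 1-state probe, for example, the probability of a history depends on how often each response of the probe occurs and not on their order. The analysis of distinguishing power in [2] is confined to that probe. It closes by asking how many nontrivial collisions a representation contains, and by explaining why its method does not extend to $k>1$.

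This paper addresses both matters for typical finite state players, in simultaneous games with at least two moves per player.

1. For a length distribution of full support, a probe with 169 states identifies almost every DFT among all PFTs no larger than its minimal machine (Theorem 7). No fixed probe does this for every DFT (Proposition 9).
2. The 1-state probe identifies almost no DFT. Almost every $n$-state DFT shares its fingerprint with $2^{\Omega(n)}$ inequivalent DFTs no larger than its minimal machine (Theorem 11).
3. For two-move games and a geometric length distribution, the setting of the computations in [2], the 1-state probe identifies almost every $n$-state PFT among all PFTs with at most $n$ states (Theorem 14).

For DFTs, "almost every" means a proportion tending to 1 as $n\to\infty$. For PFTs it means outside a set of measure zero, for each $n$.

The difficulty in the first result is that a typical state is reached only by words of length at least of order $\log n$. A fixed probe cannot spell out a typical word of that length, so it sees only sums over many histories. We construct, through every accessible transition, a history whose counting statistics leave so few alternatives that it can be recovered from these sums. The third result comes instead from the realization theory of linear systems. Background on random automata can be found in [3], [4], on linear systems and matrix pencils in [5], and on dimensions of varieties in [6].

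Section II fixes the model and Section III proves the lemmas on probes and random machines. Section IV treats deterministic players and Section V probabilistic ones. Section VI compares the results with earlier work, and Section VII lists what remains open.

## II. Preliminary Definitions

*Notation:* The game has finite movesets $\Gamma_1$ for the player and $\Gamma_2$ for the probe, of sizes $g\ge2$ and $r\ge2$. Two of the moves in $\Gamma_2$ are named $0$ and $1$, and one move $a^*\in\Gamma_1$ is fixed. In round $i$ the player and probe simultaneously play $a_i$ and $b_i$. A *run* of a word is a maximal block of equal letters. Limits are taken as $n\to\infty$ with the game fixed, and *whp* means with probability tending to 1.

*Definition 1:* A *PFT* for the player has a finite state set $Q$, an initial distribution on $Q\times\Gamma_1$, and, for each $(q,b)\in Q\times\Gamma_2$, a distribution on $Q\times\Gamma_1$. The latter gives the next state and move after the opponent has played $b$. A PFT for the probe has the movesets exchanged. A *DFT* is a PFT in which all these distributions are point masses.

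In a DFT we write $q_0$ for the initial state and $q\cdot w$ for the state reached from $q$ on the input word $w$. The *transition* $(q,b)$ has *head* $q\cdot b$ and an output in $\Gamma_1$. The $i$th transition of a play reads $b_i$ and outputs $a_{i+1}$.

*Definition 2:* The *specification* $\rho_P$ gives the probability that $P$ plays a given string of moves against a given string of opposing moves. Players with the same specification are *equivalent*.

*Definition 3 ([2]):* Let $\mu$ be a probability distribution on the positive integers. The *$k$-state fingerprint* of $P$ assigns to each $k$-state probe $O$ the vector

$$\mathcal F^k_P(O)_{ab}=\sum_{T\ge1}\mu(T)\Pr(a_T=a,\ b_T=b\text{ when }P\text{ plays }O).$$

We call $\mu$ *nonvanishing* if $\mu(T)>0$ for all $T$.

A probe may have unused states, so $\mathcal F^k_P$ determines the fingerprints for all smaller $k$.

*Definition 4:* A *random $n$-state DFT* has states $1,\dots,n$ and $q_0=1$. Its initial move and the heads and outputs of all transitions are independent and uniform. Two states are *equivalent* if they give the same outputs on every input word. The *minimal machine* $P^{\min}$ is obtained by deleting inaccessible states and merging equivalent ones. Its number of states is written $|P|$.

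## III. Definitions and Lemmas

### A. Counting with a Probe

*Definition 5:* A *record* $R$ of length $T\ge1$ is a pair of strings $a_1\dots a_T$ and $b_1\dots b_{T+1}$. Its *letter* at position $i\in\{1,\dots,T\}$ is $(a_i,b_{i+1})$. Its *weight* $\rho_P(R)$ is the probability that $P$ plays the first string against the second. If $P$ is a DFT, the records of weight 1 are called *$P$-records*.

Given a set $I$ of positions, called *marks*, the *profile* of $R$ at $I$ consists of $T$, the move $b_1$, the letter at each mark, and the number of occurrences of each letter in each of the $|I|+1$ gaps left by the marks.

The next proof adapts the chain automaton that Arvind, Mukhopadhyay and Raja [7] use for identity testing.

*Lemma 1:* Let $\mu$ be nonvanishing. Then $\mathcal F^k_P$ determines the total weight of the records with any given profile having at most $k-2$ marks.

*Proof:* Let the profile have $m$ marks, and fix moves $\beta\ne\beta'$ in $\Gamma_2$. Take a probe with states $0,\dots,m$ and a sink, starting in state $0$ with move $b_1$. On reading $a$ in state $j$, it plays $b$ and stays with probability $X_{j,a,b}$. If $j<m$, it plays $b$ and advances to $j+1$ with probability $Y_{j,a,b}$. With the remaining probability it plays $\beta'$ and enters the sink, where it plays $\beta'$ forever.

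The probe plays $\beta$ only if it has not entered the sink. Hence $\sum_a\mathcal F^k_P(O)_{a\beta}$ is a power series in the $X$'s and $Y$'s with nonnegative coefficients. It converges for small positive arguments, so its values determine its coefficients.

The monomials containing $m$ of the $Y$'s correspond to the profiles with $m$ marks and first move $b_1$. The coefficient of such a monomial is $\mu(T+1)$ times the total weight of the records with that profile and $b_{T+1}=\beta$. Divide by $\mu(T+1)$ and sum over $\beta$. ■

Say that a set of positions *singles out* a member of a set of records if no other member has the same letters at those positions. Nonnegativity of weights lets us pass from totals to individual records.

*Lemma 2:* Let $\mu$ be nonvanishing, $P$ a DFT, and $P'$ a PFT with $\mathcal F^k_{P'}=\mathcal F^k_P$. Let $S$ be the set of $P$-records with a given profile at $I$. Suppose that every nonempty subset of $S$ has a member singled out by at most $d$ positions, and that $k\ge|I|+d+3$. Then $\rho_{P'}(R)=1$ for all $R\in S$.

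*Proof:* Suppose $S_0=\{R\in S:\rho_{P'}(R)\ne1\}$ is nonempty. Let $J$ single out $R$ in $S_0$, with $|J|\le d$. Let $\mathcal C$ consist of all records with the given profile that agree with $R$ on $J$.

Fix a position $i$ and a letter $c$. The members of $\mathcal C$ with letter $c$ at $i$ form a union of profile classes at $I\cup J\cup\{i\}$. By Lemma 1 they have the same total weight under $P$ and $P'$. This stays true after deleting the members of $S\setminus S_0$, which have weight 1 under both.

The only $P$-record left in $\mathcal C$ is $R$. The remaining records therefore have total $P'$-weight 1, and those differing from $R$ at $i$ have $P'$-weight 0. Since $i$ was arbitrary, $\rho_{P'}(R)=1$, a contradiction. ■

### B. Structure of a Random Machine

Throughout this subsection $P$ is a random $n$-state DFT. We *expose* the heads of its transitions one at a time, each choice depending only on what has already been exposed. A state is *seen* if it is a designated starting state or an exposed head. An exposure is a *collision* if its head was already seen. With at most two starting states and at most $m$ exposures,

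$$\Pr(\text{at least }j\text{ collisions})\le\big(m(m+2)/n\big)^j.\tag{1}$$

That very short words separate the states of a random machine is classical [3]. We prove the form needed here.

*Lemma 3:* Let $h=\lceil2\log_2\log_2n\rceil$. Whp any two inequivalent states give different outputs on some word of length at most $h$, and at most $\log n$ pairs of distinct states are equivalent.

*Proof:* For distinct states $p,q$, expose all transitions leaving states within distance $h$ of $p$ or $q$. There are $(\log n)^{O(1)}$ of them, so by (1), whp no pair produces three collisions. In that case any $e$ of these transitions have at least $e-2$ distinct heads outside $\{p,q\}$.

Let $\sim_i$ be the equivalence relation generated by the pairs $(p\cdot v,q\cdot v)$ with $|v|\le i$, and let $U_i$ be the union of its classes of size at least two. For $i<h$, the transitions leaving $U_i$ have at least $r|U_i|-2$ distinct heads outside $\{p,q\}$. If $X$ is one of these classes and $b$ is a move, then $X\cdot b$ lies in one class of $\sim_{i+1}$. So $X\cdot b\subseteq U_{i+1}$ unless $X\cdot b$ is a single state. Each such exception loses a head, so there are at most two. Since $p,q\in U_{i+1}$,

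$$|U_{i+1}|\ge r|U_i|-2.$$

If $|U_1|\ge3$, this gives $|U_{h-1}|\ge2^{h-2}$. Should $p$ and $q$ agree on all words of length at most $h$, the output on move $0$ would be constant on each class of $\sim_{h-1}$. Given the heads, this has probability at most $2^{-|U_{h-1}|/2}=o(n^{-2})$.

Otherwise $U_1=\{p,q\}$, and each move either merges $p$ and $q$ or permutes them. Such states are equivalent exactly when they agree on single moves. A given pair is of this kind with probability $O(n^{-2})$, so Markov's inequality completes the proof. ■

The next lemma shortens the unstructured part of an access word to a fixed fraction, less than 1, of $\log_r n$. Its estimate on thin in-neighborhoods is a variant of one by Addario-Berry, Balle and Perarnau [4].

*Lemma 4:* Let $L_0=\lfloor0.84\log_rn\rfloor$. Whp every accessible state equals $q_0\cdot w_0u$, where $w_0$ has at most 8 runs, $|w_0|\le n/2$, and $|u|\le L_0+1$.

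*Proof:* We first explore forward. Put $m_i=\lceil n^{1-0.6^i}\rceil$ and $S_0=\{q_0\}$. In stage $i=1,\dots,8$, take the states of $S_{i-1}$ in turn, and from each follow the move $i\bmod2$ until a collision occurs. End the stage once $m_i$ new states have been found, and call this set $S_i$. The transitions from $S_i$ on the other of the moves $0,1$ are still unexposed.

Stage $i$ fails only if it has $m_{i-1}$ collisions. For large $n$ it makes at most $2m_i$ exposures and sees at most $2m_i$ states. Its failure probability is therefore at most

$$\frac{4m_i^2}{n\,m_{i-1}}=O\big(n^{-0.2\cdot0.6^{i-1}}\big)=o(1).$$

Condition on a successful exploration, and let $A$ be the set of seen states. Then $|A|=o(n)$, and each state of $A$ is reached by a word with at most 8 runs and length less than $|A|$. All transitions leaving states outside $A$ are unexposed, as are at least $m_8\ge n^{0.98}$ transitions leaving $A$.

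We now explore backward from a fixed $q\notin A$. Let $Z_i$ be the set of states whose shortest walk to $q$ avoiding $A$ has length $i$. Call $Z_i$ *thin* if $1\le|Z_i|\le n^{0.03}$. We claim that

$$\Pr(Z_0,\dots,Z_{L_0}\text{ are all thin})=o(1/n).\tag{2}$$

Condition on thin $Z_0,\dots,Z_i$ with $i<L_0$ and $|Z_i|=z$. The remaining $(1-o(1))n$ states outside $A$ are conditioned only to have no transition into $Z_0\cup\dots\cup Z_{i-1}$. Hence $z'=|Z_{i+1}|$ is binomial with mean $(1+o(1))rz$, uniformly in the conditioning.

Put $s=r^{-9/4}$. We have $r(1-s)>\ln(1/s)$. For $r=2$ the two sides are $1.579\ldots$ and $1.559\ldots$, and for $r\ge3$ it follows from $r-\frac13>\frac94\ln r$. For a binomial variable with parameters $N,\pi$ we have $\mathbb E[z's^{z'}]=N\pi s(1-\pi+\pi s)^{N-1}$. Thus for large $n$,

$$\mathbb E[z's^{z'}]\le(1+o(1))\,rs\,z\,e^{-(1-o(1))r(1-s)z}\le r^{-1.245}zs^z.$$

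Put $\theta=r^{-1.24}$. By the Chernoff bound there is a constant $z_0$ such that

$$\mathbb E\big[(z')^{-5/4};\,z'>0\big]\le\theta z^{-5/4}\qquad(z\ge z_0).$$

For $z<z_0$ the left side is at most 1. Choose a constant $c_0$ with $c_0(\theta-r^{-1.245})zs^z\ge1$ for $1\le z<z_0$. Define $\Phi(0)=0$ and $\Phi(z)=c_0zs^z+z^{-5/4}$ for $z\ge1$. In both cases $\mathbb E\,\Phi(z')\le\theta\,\Phi(z)$.

A thin set has $\Phi\ge n^{-0.0375}$. So the probability in (2) is at most $n^{0.0375}\theta^{L_0}\Phi(1)=O(n^{0.0375-1.0416})$, which proves the claim.

If some $Z_i$ with $i\le L_0$ has more than $n^{0.03}$ states, an unexposed transition from $A$ enters it, except with probability at most $\exp(-n^{0.01})$. If instead some such $Z_i$ is empty and $q$ is accessible, take a walk from $q_0$ to $q$. The state following its last visit to $A$ lies in some $Z_j$ with $j<i$. In either case $q$ is within distance $L_0+1$ of $A$. Take a union bound over $q$. ■

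Counts cannot tell us the word $u$. We compensate by following $u$ with a long run and counting the player's replies.

*Definition 6:* Put $\tau=\lceil n^{1/25}\rceil$, $t=101\tau$ and $L=\lfloor0.85\log_rn\rfloor$. The *ray* of $p$ is the walk $p,\ p\cdot0,\dots,p\cdot0^t$. It is *simple* if these states are distinct. Its *signature* lists the number of outputs $a^*$ in each of its 101 consecutive blocks of $\tau$ transitions. Let $S(p,q,\ell)$ be the set of words $u$ of length $\ell$ for which the rays of $p\cdot u$ and $q$ share a state.

*Lemma 5:* Whp the following hold for all states $p,q$ and all $1\le\ell\le L$.

(a) The ray of $p$ or the ray of $p\cdot1$ is simple.

(b) If the ray of $q$ is simple and disjoint from that of $p$, their signatures differ.

(c) There are no two closed walks from $p$ with different first moves and total length at most $L$.

(d) The walks from $p$ along the words of $S(p,q,\ell)$ together use two or more outgoing transitions at no more than 28 states.

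*Proof:* (a) Expose the ray of $p$, then $(p,1)$, then the ray of $p\cdot1$. Failure requires two collisions, which has probability $O(t^4/n^2)=o(1/n)$.

(b) Given the heads, the 101 counts for $q$ are independent binomials, independent of those for $p$. The signatures agree with probability $O(\tau^{-101/2})=O(n^{-2.02})$.

(c) The union of two such walks has more transitions than states, so exposing it from $p$ gives two collisions. There are at most $L^2r^L$ pairs of words. The total probability is $n\cdot L^2r^L\cdot O(L^4/n^2)=o(1)$.

(d) The *route* of a word $u$ starts at $p$, follows $u$, and then follows move $0$ until it is on the ray of $q$, for at most $t$ further steps. With starting states $p,q$, expose the ray of $q$ and then the routes of the words in $S(p,q,\ell)$. Skip any route that has no unexposed transition.

The last newly exposed transition of each remaining route is a collision. Otherwise its head would be off the ray of $q$ and have no exposed outgoing transition, so the route could neither end nor continue. Consequently, if there are at least 29 collisions in all, then the ray and some sequence of 29 routes already produce 29 collisions.

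For fixed $p,q,\ell$ and a fixed sequence of 29 words, (1) bounds the probability of this by $O((t^2/n)^{29})$. The union bound gives

$$n^2L\,r^{29L}\,O\big((t^2/n)^{29}\big)=O\big(L\,n^{2-29\cdot0.07}\big)=o(1).$$

So whp there are at most 28 collisions. If $S(p,q,\ell)$ is nonempty, let the exposed graph have $e$ transitions and $v$ states. Then $v\ge e-27$. Only the end of the ray of $q$ can have out-degree zero, so at most $e-(v-1)\le28$ states have out-degree two or more. ■

*Lemma 6:* Assume (c) and (d) of Lemma 5. For $1\le\ell\le L$, every nonempty subset of $S(p,q,\ell)$ has a word that is determined within that subset by its moves at 56 or fewer positions.

*Proof:* Form the prefix tree of the subset, and label a prefix $v$ by the state $p\cdot v$. Call a node *branching* if it has at least two children. It suffices to find a root-to-leaf path with at most 56 branching nodes, since every other word leaves that path at one of them. By (d), the branching nodes carry at most 28 labels.

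For a state $z$, let every subtree contain a *$z$-tree* of height 0. A $z$-tree of height $d+1$ consists of a branching node labelled $z$ together with $z$-trees of height $d$ in the subtrees of two different children. Let $d_z(v)$ be the greatest height of a $z$-tree in the subtree at $v$.

We show by induction that $\sum_zd_z(v)$ is at least the smallest number $m$ of branching nodes on a path from $v$ to a leaf. Only a branching node $v$ needs an argument. Take two of its children, each of which has sum at least $m-1$. If their vectors $(d_z)_z$ differ, the coordinatewise maximum has sum at least $m$. If they agree, the coordinate of the label of $v$ increases by one.

If every path had at least 57 branching nodes, there would thus be a $z$-tree of height 3. Let its middle nodes lie at distances $\ell_1\ge\ell_2$ below its top. Let the two bottom nodes under the first middle node lie at further distances $\ell_3,\ell_4\le L-\ell_1$. Then $\ell_1+\ell_2\le L$ or $\ell_3+\ell_4\le L$. Either gives two closed walks from $z$ that contradict (c). ■

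## IV. Theoretical Properties

We can now prove the main result.

*Theorem 7:* Let $\mu$ be nonvanishing, $k\ge169$, and $P$ a random $n$-state DFT. Whp every PFT $P'$ with at most $|P|$ states and $\mathcal F^k_{P'}=\mathcal F^k_P$ is $P^{\min}$ with its states renamed.

*Proof:* Assume the conclusions of Lemmas 3–6, with $n$ large. We first establish the following claim.

> If $w=w_0u$, where $w_0$ has at most 8 runs and $|u|\le L-1$, then with probability 1 the initial move of $P'$ and its outputs on $w$ are those of $P$.

We may lengthen $u$. By Lemma 5(a) we can therefore assume that $1\le|u|\le L$ and that the ray of $q=q_0\cdot w$ is simple. Put $p=q_0\cdot w_0$.

Let $R$ be the $P$-record with inputs $w0^{t+2}$, of length $T=|w|+t+1$. The outputs along the ray of $q$ are $a_{|w|+2},\dots,a_T$. Mark the following positions:

- $j-1$, whenever $j\ge2$ is the end of a run of $w_0$ or equals $|w|$;
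- $|w|+1+i\tau$, for $0\le i\le100$.

There are at most $9+101=110$ marks. The first group forces any $P$-record with the same profile as $R$ to have inputs $w_0u'0^{t+2}$ with $|u'|=|u|$. The second group forces the rays of $p\cdot u'$ and $q$ to have the same signature. By Lemma 5(b), $u'\in S(p,q,|u|)$.

A $P$-record is determined by its inputs, and each input is either $b_1$ or part of a letter. Lemma 6 thus supplies the hypothesis of Lemma 2 with $d=56$. Since $110+56+3=169$, we get $\rho_{P'}(R)=1$, which proves the claim.

The rest is the state-counting argument of conformance testing [8], [9]. For each state $q$ of $P^{\min}$ choose an access word $w_q$ from Lemma 4, using the empty word for the initial state. Since $L_0+h+2\le L-1$, the claim applies to $w_qv$ whenever $|v|\le h+1$.

Let $X_q$ be the set of states that $P'$ occupies with positive probability after reading $w_q$. Each of them answers every word of length at most $h+1$ as $q$ does, with probability 1. By Lemma 3 the nonempty sets $X_q$ are disjoint. As $P'$ has at most $|P|$ states, they are singletons $\{x_q\}$ and exhaust its states.

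On reading $b$, the state $x_q$ gives the same output as $q$. Any successor $x_{q'}$ of positive probability answers words of length at most $h$ as $q\cdot b$ does, so $q'=q\cdot b$. The initial state and move also agree. Thus $q\mapsto x_q$ is an isomorphism. ■

In particular, on a set containing all but a vanishing proportion of the $n$-state DFTs, equal fingerprints imply equivalence: apply the theorem to whichever of the two machines has the larger minimal size. The proof is also constructive.

*Corollary 8:* For a fixed game there is an algorithm, polynomial in $n$, that whp computes $P^{\min}$ from the totals of Lemma 1 for profiles of length at most $n$ with at most 167 marks.

*Proof:* There are polynomially many such profiles. Keep a list of known $P$-records. While some profile with at most 166 marks has exactly one unlisted $P$-record, read off its letters using one more mark, and list it. Each profile is used at most once. When the process stops, Lemma 6 shows that all records in the claim above with $|w_0|\le n/2$ are listed.

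Call a word complete if the list gives the answers to all its continuations of length $h+1$. Every access word $w_q$ is complete. By Lemma 3, comparing answers to continuations of length $h$ sorts the complete words into the states of $P^{\min}$ and determines the transitions. ■

An exceptional set cannot be avoided. The next argument extends to all $k$ the count of degrees of freedom suggested in [2].

*Proposition 9:* For every $k$ there are inequivalent DFTs whose $k$-state fingerprints agree for all $\mu$.

*Proof:* For $S\subseteq\{0,1\}^\ell$, let $P_S$ always play $a^*$, except that in round $\ell+1$ it plays a fixed other move if $b_1\dots b_\ell\in S$. Its fingerprint depends on $S$ only through $k$ probabilities: that the probe, facing $a^*$, plays a word of $S$ and ends in a given state. These are polynomials of degree $\ell$ in a fixed number of probe parameters, with integer coefficients in $[0,(2k)^\ell]$. There are $2^{\ell^{O(1)}}$ possibilities for them and $2^{2^\ell}$ sets $S$. ■

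For the 1-state probe, collisions are the rule. They come from a small configuration that occurs throughout a random machine.

*Definition 7:* A *switch* in a DFT consists of four distinct accessible, non-initial states $s_1,\dots,s_4$ such that:

- each is the head of exactly one transition, and $s_1\cdot0=s_2$, $s_2\cdot0=s_3$, $s_2\cdot1=s_4$;
- these four entering transitions and the two *exits* $(s_3,1)$ and $(s_4,0)$ all output $a^*$;
- the heads of the two exits have different outputs on move $0$.

To *flip* the switch is to exchange the heads of its exits.

*Lemma 10:* If a DFT has $m$ disjoint switches, flipping subsets of them gives $2^m$ pairwise inequivalent DFTs whose 1-state fingerprints agree for all $\mu$.

*Proof:* Against a DFT, a 1-state probe produces a $T$-round play with probability

$$\pi(b_1)\prod_{i=2}^T\pi(b_i\mid a_{i-1}),$$

where the $\pi$'s are its parameters. Consider one switch. If the $i$th transition leaves $s_2$, the two before it entered $s_1$ and $s_2$, so $a_{i-1}=a_i=a^*$. Whenever this happens with $i+1<T$ and $b_ib_{i+1}\in\{01,10\}$, exchange $b_i$ and $b_{i+1}$.

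On the new inputs the flipped machine gives the same outputs and visits the same states, apart from exchanging $s_3$ and $s_4$ at those places. This is a bijection on plays that preserves their probability and the last pair $(a_T,b_T)$. The fingerprint is therefore unchanged.

The bijection also shows that a flip preserves accessibility. It preserves in-degrees and all outputs, and both exits output $a^*$. So the other switches remain switches and may be flipped in turn.

Finally, take machines obtained from two different subsets. Choose a shortest word that takes the first machine through an exit on which they differ. They follow the same walk until that exit and then reach the two different heads of that switch. A further move $0$ separates them. ■

*Theorem 11:* There is $c>0$, depending only on the game, such that the following holds whp for a random $n$-state DFT $P$. At least $2^{cn}$ pairwise inequivalent DFTs with $|P|$ states have the same 1-state fingerprint as $P$, for every $\mu$.

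*Proof:* Put $\epsilon=1/200$ and make $\lfloor\epsilon n\rfloor$ trials, with starting state $q_0$. A trial exposes an unexposed transition leaving a seen state and calls its head $s_0$. It then exposes

$$s_1=s_0\cdot0,\quad s_2=s_1\cdot0,\quad s_3=s_2\cdot0,\quad s_4=s_2\cdot1,\quad s_3\cdot1,\quad s_4\cdot0.$$

The trial is abandoned at its first collision.

The supply of starting transitions can run out after $m$ exposures only if at least $m/2$ of them were collisions. This has probability at most $(4m/n)^{m/2}$, and the sum over $1\le m\le7\epsilon n$ is $o(1)$.

Each exposure collides with conditional probability at most $7\epsilon$, so whp there are at most $50\epsilon^2n$ collisions. A collision affects at most two trials: its own, and the one that found its head. Hence at least $\epsilon n/3$ trials find seven new states, none of which is hit again during the trials.

Now reveal the remaining heads and all outputs. Each of these trials gives a switch with probability at least $(1-4/n)^{rn}g^{-6}(1-1/g)$, which is bounded below. Changing one head or output changes the number of such switches by at most two. By the bounded differences inequality [10], whp there are at least $2cn$ disjoint switches, for a constant $c>0$.

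By Lemma 3, all but $2\log n$ of them consist of states equivalent to no other state. These remain switches in $P^{\min}$. Apply Lemma 10 to that machine. ■

## V. Probabilistic Players

In this section both movesets are $\{0,1\}$, and $\mu(T)=(1-\alpha)\alpha^{T-1}$ for one fixed $\alpha\in(0,1)$. A 1-state probe plays $1$ initially with probability $x$, and with probability $\xi+\eta a$ after seeing $a$. In the coordinates of [2], $\xi=z$ and $\eta=y-z$. Letters used for matrices and vectors are local to this section.

### A. The Fingerprint as a Linear System

Describe an $n$-state PFT by a block matrix $K=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ and a row vector $\iota=(\iota_0,\iota_1)$. They are defined by requiring, for all $f_0,f_1\in\mathbb R^n$,

$$\alpha\,\mathbb E[f_0(q')+a'f_1(q')\mid q,b]=(Af_0+Bf_1)(q)+b\,(Cf_0+Df_1)(q),$$

where $(q',a')$ is the next state and move, and that $\iota_0f_0+\iota_1f_1$ be the initial expectation of $f_0(q)+af_1(q)$.

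Let $\mathbf 1$ be the all-ones vector, $e_1=(\mathbf 1,0)$ and $e_2=(0,\mathbf 1)$. The PFTs form a full-dimensional polytope in the real affine space

$$Ke_1=\alpha e_1,\qquad\iota e_1=1.$$

Let $\Theta$ be the set of complex points of this space with $I-A$ invertible. It is irreducible and contains all $n$-state PFTs.

A *change of basis* conjugates $K$ by $\operatorname{diag}(S,S)$, where $S\mathbf 1=\mathbf 1$, and transforms $\iota$ accordingly. Each value of the specification is a product of a linear combination of $\iota_0,\iota_1$, linear combinations of $A,B,C,D$, and $\mathbf 1$. It is thus a polynomial on $\Theta$, invariant under change of basis.

Put $E=C(I-A)^{-1}$ and $G=D+EB$, so that $E\mathbf 1=0$. Define

$$N_1=\begin{pmatrix}E&G\\0&0\end{pmatrix},\qquad N_2=\begin{pmatrix}GA&GB\\C&D\end{pmatrix},$$

$$O_1=\begin{pmatrix}(I-A)^{-1}\\0\end{pmatrix}(A\ \ B),\qquad O_2=\begin{pmatrix}(I-A)^{-1}B\\I\end{pmatrix}(A\ \ B).$$

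Consider the payoff $b$ or the payoff $ab$, and put $e=e_1$ or $e=e_2$ respectively. Write the expected discounted sum of payoffs starting from $(q,a,b)$ as

$$\omega_0(q)+a\,\omega_1(q)+b\,\big(\psi_0(q)+a\,\psi_1(q)\big).$$

Let $K\psi=(p,s)$. Conditioning on one round gives

$$\omega_0=A\omega_0+B\omega_1+\xi p,\qquad\omega_1=\eta p,\qquad\psi=e+(C\omega_0+D\omega_1+\xi s,\ \eta s).$$

Eliminating $\omega$ and using $EA+C=E$, we obtain

$$\psi=(I-\xi N_1-\eta N_2)^{-1}e,\qquad\omega=(\xi O_1+\eta O_2)\psi.$$

The fingerprint determines $\iota\omega+x\,\iota\psi$ on an open set of parameters, and hence as a rational function. Set $M(\zeta)=\zeta N_1+N_2$ and $O(\zeta)=\zeta O_1+O_2$. Substituting $\xi=\zeta\eta$ and expanding in $\eta$ shows that the fingerprint determines the polynomials

$$\iota M(\zeta)^je_i,\qquad\iota O(\zeta)M(\zeta)^je_i\qquad(j\ge0,\ i=1,2).\tag{3}$$

### B. General Position

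*Definition 8:* A point of $\Theta$ is in *general position* if the following hold.

(i) $K$ and $G$ are invertible.

(ii) The vectors $N_2^je_i$ span $\mathbb C^{2n}$.

(iii) For every $\zeta\in\mathbb C$, no eigenvector of $M(\zeta)$ is annihilated by both $\iota$ and $\iota O(\zeta)$.

(iv) The rows $\iota_0E^j$ span $\mathbb C^n$.

(v) Every nontrivial linear combination of $U_0=-G^{-1}E$ and $U_1=C+DU_0$ has kernel exactly $\mathbb C\mathbf 1$.

(vi) With $H=EG^{-1}$ and $\gamma=\iota_0(I-A)^{-1}G^{-1}$, no nonzero vector is annihilated by both $HE-EH$ and $\gamma$.

*Lemma 12:* For $n\ge2$, the points in general position contain a dense Zariski open subset of $\Theta$.

*Proof:* The conditions other than (iii) are open. For (v) this follows from the completeness of the projective line. So for these one example suffices.

Take a basis $f_1=\mathbf 1,f_2,\dots,f_n$. Let $Ef_j=(j-1)f_j$, and let $G$ permute the basis cyclically. Put $A=\alpha I$, $B=0$, $C=(1-\alpha)E$ and $D=G$, and choose $\iota$ generically.

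Condition (i) is clear. Condition (ii) holds because $N_2$ is block lower triangular with diagonal blocks $\alpha G$ and $G$, and $\mathbf 1$ is a cyclic vector of $G$. Condition (iv) holds because $E$ has distinct eigenvalues. For (v), we have $U_1=-\alpha E$, and the image of $E$ contains no eigenvector of $G$. For (vi), $HE-EH=E(G^{-1}E-EG^{-1})$, and the second factor is a cyclic shift with nonzero weights. The kernel is thus a line, which $\gamma$ does not annihilate for generic $\iota$.

It remains to show that the points satisfying (i) and violating (iii) lie in a proper subvariety. Suppose $M(\zeta)\psi=\lambda\psi$ with $\psi\ne0$, put $\omega=O(\zeta)\psi$, and suppose $\iota\psi=\iota\omega=0$. The definitions give

$$K\psi=(\omega_1,\ \lambda\psi_1),\qquad K\omega=(\omega_0-\zeta\omega_1,\ \lambda\psi_0-\zeta\lambda\psi_1).\tag{4}$$

Suppose first that $\psi,\omega$ are independent. Since $\iota e_1=1$, the vector $e_1$ is outside their span. For fixed $\zeta,\lambda,\psi,\omega$, prescribing $K$ and $\iota$ on these two vectors imposes $4n+2$ independent conditions. Up to a common scaling of $(\psi,\omega)$, these data have only $4n+1$ dimensions.

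Suppose instead that $\omega=\kappa\psi$. Then $K\psi=(\kappa\psi_1,\lambda\psi_1)\ne0$, so $\psi_1\ne0$ and $(\kappa,\lambda)\ne(0,0)$. Comparing $K\omega$ with $\kappa K\psi$ in (4) gives $\psi_0=(\zeta+\kappa)\psi_1$. The data $\zeta,\lambda,\kappa,\psi_1$ have $n+2$ dimensions up to scaling of $\psi_1$. They impose $2n+1>n+2$ independent conditions. ■

### C. Uniqueness

We use three standard facts from [5].

- *State space isomorphism:* two controllable and observable linear systems over a field with the same Markov parameters are similar.
- *Eigenvector test:* a complex system is observable exactly when no eigenvector of its state matrix is annihilated by all outputs.
- *Kronecker form:* if every nontrivial combination of two maps $\mathbb C^{n-1}\to\mathbb C^n$ is injective, then in suitable bases they are multiplication by $1$ and by an indeterminate $\sigma$, from polynomials of degree less than $n-1$ to polynomials of degree less than $n$.

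*Lemma 13:* For $n\ge2$, two points in general position with the same polynomials (3) differ by a change of basis.

*Proof:* Mark the second point with primes. By (ii) and (iii), both systems are controllable and observable over $\mathbb C(\zeta)$. So there is an invertible rational matrix $W(\zeta)$ with

$$WM=M'W,\qquad We_i=e_i,\qquad\iota'W=\iota,\qquad\iota'O'W=\iota O.$$

The polynomial observability matrices satisfy $\mathcal O'W=\mathcal O$. By (iii), $\mathcal O'$ has full column rank at every $\zeta\in\mathbb C$. Hence $W$ has no finite pole and is a polynomial.

*We show that $W$ is constant.* Suppose it has degree $d\ge1$, with coefficients $W_j$. Then $\iota'W_d=0$, and

$$W_dN_1=N_1'W_d,\qquad W_dN_2+W_{d-1}N_1=N_1'W_{d-1}+N_2'W_d.\tag{5}$$

Both $N_1$ and $N_1'$ have image $V=\mathbb C^n\oplus0$. So $W_d$ restricts to a map $Y$ of $V$ with $YE=E'Y$ and $\iota_0'Y=0$. By (iv), $Y=0$, and therefore $N_1'W_d=0$.

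Let $\pi$ be the projection onto the second summand, and let $Jv=(v,U_0v)$, which parametrizes $\ker N_1$. We have shown that $W_d=J'X\pi$ for some matrix $X$. Multiply the second equation of (5) by $\pi$ on the left and $J$ on the right. Since $\pi J=U_0$ and $\pi N_2J=U_1$, the result is

$$U_0'XU_1=U_1'XU_0.$$

All four $U$'s annihilate $\mathbf 1$. By (v), we may put each pair, viewed as maps on $\mathbb C^n/\mathbb C\mathbf 1$, in Kronecker form. Let $\bar X$ be $X$ followed by the quotient map. The equation becomes $\bar X(\sigma f)=\sigma\bar X(f)$ for $\deg f<n-1$. Then $\bar X(\sigma^{n-1})=\sigma^{n-1}\bar X(1)$ must have degree less than $n-1$. This forces $\bar X(1)=0$, and so $\bar X=0$.

The image of $W_d$ therefore lies in the span of $J'\mathbf 1=e_1$. As $\iota'e_1=1$ and $\iota'W_d=0$, we get $W_d=0$, a contradiction.

*We show that $W$ is a change of basis.* Since $W$ is constant, $WN_i=N_i'W$ and $\iota'O_i'W=\iota O_i$ for $i=1,2$. In particular $W$ preserves $V$, so

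$$W=\begin{pmatrix}S&S_2\\0&S_3\end{pmatrix},\qquad S\mathbf 1=\mathbf 1.$$

After a change of basis at the primed point we may assume $S=I$. Then $WN_1=N_1'W$ reads $(E\ \ G)=(E'\ \ G')W$, that is,

$$E=E',\qquad G=ES_2+G'S_3.\tag{6}$$

The matrix $N_2$ is invertible by (i), and direct multiplication gives

$$(E\ \ G)N_2^{-1}=(H\ \ I),\qquad\iota O_1N_2^{-1}=(\gamma\ \ 0).$$

Hence $(H\ \ I)=(H'\ \ I)W$ and $(\gamma\ \ 0)=(\gamma'\ \ 0)W$. These give $H=H'$, $S_3=I-HS_2$ and $\gamma S_2=0$.

Multiply the second equation of (6) by $H$ on the left, using $HG=HG'=E$. This gives $(HE-EH)S_2=0$. By (vi), $S_2=0$, so $W=I$. It follows that $G=G'$, $K=K'$ and $\iota=\iota'$. ■

*Theorem 14:* Fix a two-move game, a geometric $\mu$ and $n\ge1$. For every $n$-state PFT $P$ outside a proper algebraic subset of the parameter polytope, every PFT with at most $n$ states and the same 1-state fingerprint is equivalent to $P$.

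*Proof:* For $n=1$ we have $\iota e_2=\iota_1$, $\iota N_1e_2=D$ and $\iota N_2e_2=D(B+\iota_1)$. These determine the machine when $D\ne0$.

Let $n\ge2$. By the Hilbert basis theorem on $\Theta\times\Theta$, equality of finitely many coefficients of (3) implies equality of all. Let $\Psi$ be the morphism on $\Theta$ given by those coefficients, and let $\mathcal U$ be the open set of Lemma 12.

Put $d=\dim\Theta-\dim\overline{\Psi(\Theta)}$. By the fiber dimension theorem [6], every component of a nonempty fiber of $\Psi$ has dimension at least $d$. Each component of $\Theta\setminus\mathcal U$ either fails to dominate $\overline{\Psi(\Theta)}$ or has general fibers of dimension less than $d$. So for $P$ in a dense open subset of $\mathcal U$, the points of $\mathcal U$ are dense in the fiber through $P$.

By Lemma 13 those points have the specification of $P$. The specification is polynomial, so it is constant on the whole fiber. Any PFT with at most $n$ states and the fingerprint of $P$ lies in this fiber once it is padded with inaccessible states. Finally, a proper complex subvariety meets the real polytope in a proper algebraic subset. ■

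## VI. Examples and Comparison

The mechanism of Theorem 11 appears in a pair of Prisoner's Dilemma strategies that always cooperate, except possibly in round 4. The first defects then if the opponent played C, D in rounds 2 and 3. The second defects if the opponent played D, C. A 1-state probe triggers each with probability $y(1-y)$, where $y$ is its probability of cooperating after a cooperation, and the fingerprints coincide. A switch is this example placed inside a larger machine. Deducing typical non-uniqueness from a recurring local configuration follows Schwenk's proof that almost all trees are cospectral [11].

The classical results on random automata [3], [4], combined with conformance testing [8], [9], give identification by test words of length $O(\log n)$. A probe that marks every position of these words needs $O(\log n)$ states. Theorem 7 reduces this to an absolute constant. Work on learning random automata, such as Cheng's [12], lets the learner see each input word, whereas a fingerprint supplies only sums over words. The bound of [7] is logarithmic in the number of monomials, so it does not by itself give a constant here.

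Generic identifiability of hidden Markov models is known from the probabilities of individual strings [13], [14]. Theorem 14 starts from less information: the discounted frequencies of single move pairs against a three-parameter family of opponents.

## VII. Conclusions and Future Directions

For a nonvanishing length distribution, a probe of fixed size identifies almost every deterministic player among machines no larger than its minimal one. The 1-state probe merges exponentially many such strategies, although in two-move games with geometric weights it identifies almost every probabilistic player among machines of its size. Studies of deterministic representations that use the 1-state fingerprint should therefore expect distinct strategies at distance zero.

Three questions remain. The least $k$ for which Theorem 7 holds lies between 2 and 169; we have not optimized the upper bound and do not know whether two states suffice. Theorems 7 and 14 say nothing about competitors with more states than they allow. Finally, all results here concern exact equality, and Corollary 8 has a very large exponent. Practical reconstruction would require lower bounds on the distance between the fingerprints of typical machines.
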